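# On-Line Completion of Scenario Designs for LPV Systems: The L₂ Price of the Missing Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario design for a linear parameter-varying (LPV) plant may violate the synthesis inequalities on a parameter set of small probability, and nothing keeps the scheduling parameter out of this set. The parameter is measured, however, so each value it takes can be added to the scenarios when it occurs. We ask how much $L_2$ performance is lost by learning these constraints late.

We consider state-feedback synthesis over a compact convex design set, with a strongly convex objective plus a log-determinant term, and assume that the robust program is feasible. Let $g$ be the gap between the optimal values of the robust and scenario programs. We construct a causal nonlinear controller whose squared $L_2$ gain is at most $e^g$ times the level certified by the robust optimizer. This holds along every admissible parameter trajectory, with an arbitrarily small additive constant in the energy bound. The factor $e^g$ is the best possible for controllers that know the plant only at sampled and visited parameter values. The loss is transient: under disturbances of infinite energy, the long-run level is at most the one certified by the optimizer for the sampled and visited plants.

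The upper bounds extend to output feedback under the standard normalization, with a fixed level, constant Lyapunov matrices, a margin in the coupling condition and a heavier log-determinant term.

**Keywords and phrases:** Scenario approach, LPV systems, Gain scheduling, $L_2$ gain, Robust convex optimization.

## 1 Introduction

Gain-scheduled controllers with a guaranteed $L_2$ gain can be obtained from linear matrix inequalities (LMIs) that must hold at every value of a scheduling parameter $\delta$, [1, 16]. When $\delta$ has many components or enters nonlinearly, this infinite family of constraints is usually out of numerical reach. Calafiore and Campi [2] proposed to keep only $N$ randomly drawn constraints. They showed that, with high confidence, the solution violates a set of constraints of probability at most $\epsilon$, for a sample size that does not depend on the dimension of $\delta$. LPV synthesis is among their applications, [2, Section 4.3].

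This application differs from their others in two ways. First, $\delta$ moves. One plant may visit the exceptional set and remain there, so a small $\epsilon$ does not by itself give a finite gain. Second, $\delta(t)$ is measured. A constraint that was missed off line is presented to the controller at the moment it begins to matter. This suggests a question: *if the scenario program is completed on line with the values that the parameter actually takes, what worst-case $L_2$ gain can be guaranteed?*

The main contribution of this paper is an exact answer for state feedback. Let the objective of the design program include a log-determinant term, and let $g$ be the amount by which the scenario program underestimates the robust optimal value. Then the missing scenarios multiply the squared gain by at most $e^g$ (Theorem 1), and no controller with the same information can guarantee a smaller factor (Theorem 2). The controller does not need to know $g$.

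A finer statement holds. A disturbance acting at time $t$ is charged only for the increase of the optimal value that occurs *after* $t$. Since the optimal value converges, nothing is lost in the long run.

Section 2 compares design paradigms and states the problem. Section 3 contains the main results, Section 4 treats output feedback, and Section 5 gives examples. Section 6 concludes, and the proofs are in the Appendices.

## 2 Paradigms for LPV Design

**Worst-case design.** All constraints are enforced off line. The guarantee covers every admissible trajectory, but the program is in general intractable.

**Scenario design.** Finitely many constraints are enforced off line. The program is tractable, but its certificate covers only trajectories that avoid the violation set. For instance, let $\dot x=-x+u+w$ for most $\delta$, and $\dot x=x+u+w$ for the others. If the second plant is never sampled, the design $u=0$ is acceptable, and it is unstable when $\delta$ stays there.

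**On-line completion.** The scenario constraints are enforced from the start, and every other constraint from the first time it is met. The Lyapunov matrix must now be revised while the state is nonzero. Each revision can increase the stored energy, and there may be infinitely many revisions.

### 2.1 Previous work and contribution of the present paper

The violation bound of [2] was made tight in [3], and the gap between robust and scenario values was estimated in [12]. Randomized methods for LPV systems, from [6] to the recent toolbox [15], work off line and give guarantees in probability.

Correcting a controller whenever an inequality is found violated is an idea that goes back to Yakubovich [17]. Recent versions chase convex sets of models and obtain mistake bounds [8], or stability under limited model variation [18]. In [13], a time-varying plant whose current matrices are observed is stabilized under full actuation or with predictions. Our subject is the $L_2$ level rather than stabilization. Competitive control [7] also compares causal and clairvoyant performance, but for known plant matrices and unknown future disturbances.

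We borrow three ideas. Solving LMIs on line with a state-dependent objective is familiar from robust predictive control [11]. Using as storage function a maximum over hypotheses, with accumulated cost included, comes from minimax adaptive control [4, 14]. There the hypotheses are plants, whereas here they are Lyapunov certificates. Section 4 uses the classical $H_\infty$ filter and separation argument [5].

To our knowledge, the identification of the optimality gap as the exact worst-case price in $L_2$ gain is new, as are the absence of long-run loss and the output-feedback result.

### 2.2 A prototype LPV design problem

Consider
$$\dot x=A(\delta)x+B_1(\delta)w+B_2(\delta)u,\qquad z=C_1(\delta)x+D_{12}(\delta)u, \tag{1}$$
with $x\in\mathbb R^n$ and $\delta=\delta(t)\in\Delta\subseteq\mathbb R^{n_\delta}$. A design parameter $\theta\in\Theta\subset\mathbb R^{n_\theta}$ determines a level $\gamma(\theta)$, symmetric matrices $P(\theta,\delta)$ and $\dot P(\theta,\delta)$, and a matrix $Y(\theta,\delta)$. All four are affine in $\theta$.

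A measurable trajectory $\delta(\cdot)$ is *admissible* if, for every $\theta\in\mathbb R^{n_\theta}$, the function $P(\theta,\delta(t))$ is locally absolutely continuous with derivative $\dot P(\theta,\delta(t))$. If $P$ does not depend on $\delta$, we take $\dot P=0$, and every measurable trajectory is admissible. Otherwise, the relevant parameter rates are listed among the measured components of $\delta$.

Fix a decay rate $\nu\ge0$ and put $A_\nu\doteq A+\nu I$. The design constraint at $\delta$ is
$$\begin{bmatrix}A_\nu P+PA_\nu^T+B_2Y+Y^TB_2^T-\dot P+B_1B_1^T&(C_1P+D_{12}Y)^T\\ C_1P+D_{12}Y&-\gamma I\end{bmatrix}\preceq0. \tag{2}$$
If (2) holds on all of $\Delta$, the feedback $u=YP^{-1}x$ gives $\int|z|^2\le\gamma\int|w|^2$ from zero initial state. Thus, as in [2], the level $\gamma$ bounds the *squared* gain. Let $\Pi(\theta,\delta)\doteq\mathrm{diag}(\gamma(\theta),P(\theta,\delta))$.

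**Assumption 1 (boundedness)** *The set $\Theta$ is compact and convex. The plant matrices and the coefficients of $P,\dot P,Y$ are bounded Borel functions of $\delta$. For some $\alpha>0$, $\Pi\succeq\alpha I$ on $\Theta\times\Delta$.* ⋆

**Assumption 2 (objective)** *The function $J$ is continuously differentiable near $\Theta$. For some $\mu>0$ and every $\delta$, the function $J+\ln\det\Pi(\cdot,\delta)$ is $\mu$-strongly convex on $\Theta$.* ⋆

In particular, $J$ is strongly convex. Given scenarios $\delta^{(1)},\dots,\delta^{(N)}$, drawn independently according to a probability Prob, we consider
$$\mathrm{RCP}:\quad\min_{\theta\in\Theta}J(\theta)\quad\text{subject to (2) for all }\delta\in\Delta,$$
$$\mathrm{RCP}_N:\quad\min_{\theta\in\Theta}J(\theta)\quad\text{subject to (2) at }\delta^{(1)},\dots,\delta^{(N)}.$$
When RCP is feasible, the *gap* between the optimal values is $g\doteq J_{\mathrm{RCP}}-J_{\mathrm{RCP}_N}\ge0$. The case $N=0$ is allowed.

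**Remark 1 (choice of the objective)** If $P$ does not depend on $\delta$, Assumption 2 holds for
$$J(\theta)=c^T\theta-\ln\gamma-\ln\det P+\tfrac\mu2|\theta|^2,$$
with any $c$ and an arbitrarily small $\mu>0$. This is the linear objective of [2] with a barrier and a tie-break added. For a general $P(\theta,\delta)$, a large enough quadratic term suffices, since the Hessians of $\ln\det\Pi(\cdot,\delta)$ are uniformly bounded on $\Theta$. ⋆

## 3 On-Line Scenario Optimization and Worst-Case Performance

Let $\Theta_t$ be the set of $\theta\in\Theta$ that satisfy (2) at the $N$ scenarios and at $\delta(s)$ for all $s\in[0,t]$. These sets are compact, convex and nonincreasing in $t$. Put
$$j(t)\doteq\min_{\theta\in\Theta_t}J(\theta).$$
The function $j$ is nondecreasing. If RCP is feasible, then $J_{\mathrm{RCP}_N}\le j(t)\le J_{\mathrm{RCP}}$.

**Definition 1 (on-line scenario controller)** *Fix $a_0>0$. The controller has one scalar state $a$ and is given by*
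$$\dot a=-2\nu a+|z|^2,\qquad a(0)=a_0, \tag{3}$$
$$\hat\theta(t)=\arg\max_{\theta\in\Theta_t}\ \ln\Big(\frac{a}{\gamma(\theta)}+x^TP(\theta,\delta(t))^{-1}x\Big)-J(\theta), \tag{4}$$
$$u=Y(\hat\theta(t),\delta(t))\,P(\hat\theta(t),\delta(t))^{-1}x. \tag{5}$$
*We denote by $V_0$ the exponential of the optimal value of (4) at $t=0$.* ⋆

The objective in (4) is strongly concave (Lemma 1), so (4) is a convex program. The feedback gain in (5) is bounded, by Assumption 1.

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $\delta(\cdot)$ be admissible, $w$ locally square integrable and $T>0$. If $\Theta_T$ is empty, RCP is infeasible. Otherwise the closed loop has a unique solution on $[0,T]$ and, for every $\theta\in\Theta_T$,*
$$\frac1{\gamma(\theta)}\int_0^T|z|^2dt\le e^{J(\theta)}V_0+\int_0^Te^{J(\theta)-j(t)}|w(t)|^2dt. \tag{6}$$
*If $w=0$, then also*
$$x(T)^TP(\theta,\delta(T))^{-1}x(T)\le e^{J(\theta)}V_0\,e^{-2\nu T}. \tag{7}$$
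⋆

**Corollary 1** *Assume in addition that RCP is feasible, with optimizer $\theta^*$. Let $\theta_\infty$ minimize $J$ over $\Theta_\infty\doteq\bigcap_t\Theta_t$.*

1. *If $x(0)=0$, then for every $T$*
$$\int_0^T|z|^2dt\le\gamma(\theta^*)\,e^{g}\Big(\frac{a_0}\alpha+\int_0^T|w|^2dt\Big). \tag{8}$$
2. *If $\int_0^\infty|w|^2dt=\infty$, then for every $x(0)$*
$$\limsup_{T\to\infty}\frac{\int_0^T|z|^2dt}{\int_0^T|w|^2dt}\le\gamma(\theta_\infty). \tag{9}$$

⋆

Both results are proved in Appendix A. They hold for every extraction of the scenarios, and require neither strict feasibility of (2) nor a dwell time.

**Remark 2 (the scenario guarantee is retained)** Let $\theta_N$ solve $\mathrm{RCP}_N$. As long as the trajectory avoids the violation set of $\theta_N$, we have $\theta_N\in\Theta_t$ and $j(t)=J(\theta_N)$. Then (6) gives the level $\gamma(\theta_N)$ of the ordinary scenario design. The price is paid only on trajectories about which that design says nothing. ⋆

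**Remark 3 (optimizing the level)** Take $J=M\gamma+J_0$, where $M>0$ and $J_0$ satisfies Assumption 2. Optimality of $\theta_\infty$ gives
$$\gamma(\theta_\infty)\le\min_{\Theta_\infty}\gamma+\frac{\max_\Theta J_0-\min_\Theta J_0}{M}.$$
The long-run level can therefore be brought arbitrarily close to the best one certifiable in $\Theta$ for the sampled and visited plants. This level need not be known in advance, and it may be smaller than the best level certifiable for all of $\Delta$. A large $M$ may, however, increase the gap in (8). ⋆

**Remark 4 (size of the on-line program)** Suppose $\delta(\cdot)$ is piecewise constant, with finitely many switches in bounded intervals. Past constraints can then be aggregated, as in bundle methods [10].

Just before a switch, let $F$ be the objective of (4) and let $\bar\theta$ minimize $J$ over the current set. Replace all stored constraints by
$$\nabla F(\hat\theta)^T(\theta-\hat\theta)\le0,\qquad\nabla J(\bar\theta)^T(\theta-\bar\theta)\ge0.$$
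The new subset of $\Theta$ contains the old one, and neither optimal value changes. The proof of Theorem 1 thus applies interval by interval, with $j(t)\ge J_{\mathrm{RCP}_N}$ computed on the retained set, and (6)–(8) remain valid. After the first switch, the program consists of $\Theta$, one LMI and two linear inequalities.

For a continuously varying parameter, (4) contains a one-parameter family of constraints, whatever the dimension of $\delta$. In all cases we assume that (4) is solved exactly. ⋆

### 3.1 The factor $e^g$ cannot be improved

By an *on-line controller* we mean any rule that produces a locally integrable input, with $u(t)$ determined by:

- the data $\Theta$, $J$ and Prob;
- the scenarios and the plant matrices at the scenarios;
- the history up to time $t$ of $\delta$, of the plant matrices, of $x$ and of $w$.

The rule may be nonlinear and may use unlimited computation. The restriction to sampled and visited matrices is essential, since a designer who can solve RCP pays no price.

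**Theorem 2** *Let $R\succ0$ be an $m\times m$ matrix with unit diagonal, and let $G\doteq-\ln\det R$. Fix $\eta>0$, $N$ and $\beta\in(0,1)$. There is a finite collection of problems with $n=m+1$, $\gamma\equiv1$, $\nu=0$ and constant Lyapunov matrices, each satisfying Assumptions 1 and 2 and having a feasible RCP. They share $\Theta$, $J$, $\Delta$, Prob and a piecewise constant trajectory. With probability at least $1-\beta$ over the scenarios, the following hold.*

1. *Every problem in the collection has $g\le G+\eta$.*
2. *For every on-line controller and every $E>0$, there are a problem in the collection and a disturbance with $\int_0^\infty|w|^2dt=E$ such that, from $x(0)=0$,*
$$\int_0^\infty|z|^2dt\ge e^{G-\eta}E.$$

⋆

The proof is in Appendix B. The energy ratio in part 2 is at least $e^{g-2\eta}$, and every value $G\ge0$ occurs already for $n=3$. Since $E$ is arbitrary, a larger additive constant in (8) would not allow a smaller factor.

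## 4 Output-Feedback Synthesis

We now consider the problem of [2, Section 4.3.1]. Only $\delta$ and $y=C_2(\delta)x+D_{21}(\delta)w$ are measured. The level $\gamma$ is fixed, and $\theta=(P,Q)$ consists of two constant symmetric matrices. In the definitions of RCP, $\mathrm{RCP}_N$ and $\Theta_t$, constraint (2) is replaced by the convex conditions (see [1, 6])
$$A_\nu P+PA_\nu^T-\gamma B_2B_2^T+B_1B_1^T+PHP\preceq0, \tag{10}$$
$$A_\nu^TQ+QA_\nu-C_2^TC_2+H+QB_1B_1^TQ\preceq0, \tag{11}$$
where $H\doteq\gamma^{-1}C_1^TC_1$. The next assumption replaces the previous two.

**Assumption 3** *The plant matrices are bounded Borel functions of $\delta$, with $D_{12}^T[C_1\ \ D_{12}]=[0\ \ I]$ and $D_{21}[B_1^T\ \ D_{21}^T]=[0\ \ I]$. The set $\Theta$ is compact and convex. For some $\rho\in(0,1)$, all its elements satisfy $Q\succ0$ and $Q^{-1}\preceq\rho P$. Finally,*
$$J(\theta)=c(\theta)-(1-\rho)^{-2}\ln\det P,$$
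*where $c$ is continuously differentiable and strongly convex.* ⋆

The output $z$ is no longer available, so (3) must be modified. Choose $s_0>0$ with $s_0I\preceq Q^{-1}$ on $\Theta$. With $r\doteq y-C_2\hat x$, the controller is
$$\begin{aligned}
\dot S&=A_\nu S+SA_\nu^T+B_1B_1^T+S(H-C_2^TC_2)S, &S(0)&=s_0I,\\
\dot{\hat x}&=(A+SH)\hat x+B_2u+SC_2^Tr, &\hat x(0)&=0,\\
\dot a&=-2\nu a+|C_1\hat x|^2+|u|^2-\gamma\chi|r|^2, &a(0)&=a_0,
\end{aligned} \tag{12}$$
where $\chi\doteq\min\{1,e^{2\nu t}a/a_0\}$, together with
$$\hat\theta=\arg\max_{\theta\in\Theta_t}\ \ln\Big(\frac a\gamma+\hat x^T(P-S)^{-1}\hat x\Big)-J(\theta),\qquad u=-\gamma B_2^T\big(P(\hat\theta)-S\big)^{-1}\hat x. \tag{13}$$

**Theorem 3** *Under Assumption 3, for every measurable trajectory and locally square integrable $w$, the conclusions of Theorem 1 hold for the controller (12)–(13), with*
$$V_0\doteq e^{-j(0)}\Big(\frac{a_0}\gamma+\frac{|x(0)|^2}{s_0}\Big).$$
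*In particular, let RCP be feasible. If $x(0)=0$, then $\int_0^T|z|^2dt\le e^g\big(a_0+\gamma\int_0^T|w|^2dt\big)$ for all $T$. If $w$ has infinite energy, the limit superior in (9) is at most $\gamma$.* ⋆

The proof is in Appendix C. We do not claim that the weight $(1-\rho)^{-2}$ is optimal.

## 5 Examples

### 5.1 The role of the determinant

Let $\gamma=1$ and $P=\begin{bmatrix}1&\theta\\ \theta&1\end{bmatrix}$, with $\Theta_t$ a closed interval in $(-1,1)$. Take $J=-\ln(1-\theta^2)$, omitting the tie-break term. The exponential of the objective in (4) is
$$(1-\theta^2)a+|x|^2-2\theta x_1x_2.$$
Hence $\hat\theta$ is the point of $\Theta_t$ closest to $-x_1x_2/a$. The controller leans toward certificates under which the present state has large energy, and this tendency fades as $a$ grows relative to $|x|^2$. Without the determinant, the maximum would lie at an endpoint of $\Theta_t$ and would jump as $x$ varies.

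### 5.2 The price of using no scenarios

Let $\gamma$ be fixed and $P$ constant, with $pI\preceq P\preceq\kappa pI$ on $\Theta$ for some $p>0$ and $\kappa>1$. Put $\lambda\doteq\ln\kappa/(\kappa-1)$ and
$$J=\frac\lambda p\,\mathrm{Tr}\,P-\ln\det P+\frac\mu2|\theta|^2.$$
On $[1,\kappa]$, the function $\lambda s-\ln s$ has maximum $\lambda$ and minimum $1+\ln\lambda$. Therefore, even for $N=0$,
$$e^g\le\sigma(\kappa)^n\,(1+O(\mu)),\qquad\sigma(\kappa)\doteq e^{\lambda-1}/\lambda.$$
The number $\sigma(\kappa)$ is known as Specht's ratio. We have $\sigma(2)\approx1.06$, $\sigma(5)\approx1.37$ and $\sigma(10)\approx1.86$. For a fourth-order plant with a feasible RCP, $\kappa=5$ and small $\mu$, omitting the off-line design altogether multiplies the guaranteed gain by less than $1.9$.

The base $\sigma(\kappa)$ is optimal. By the Schur–Horn theorem [9], any $m$ positive numbers with mean one are the eigenvalues of a symmetric matrix $R$ with unit diagonal. Take them proportional to $1$ and $\kappa$, with a fraction $f$ of the latter. Then
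$$G/m=\ln\big(1+f(\kappa-1)\big)-f\ln\kappa,$$
whose maximum over $f\in[0,1]$ is $\ln\sigma(\kappa)$. The set $\Theta$ of Appendix B satisfies the above bounds with $p=\lambda_{\min}(R)$. The best factor that on-line controllers can guarantee over this class is thus $\sigma(\kappa)^{n-o(n)}$.

## 6 Conclusions

When the uncertain parameter is measured and the robust program is feasible, a scenario design can be completed on line into a design with a worst-case $L_2$ guarantee. For state feedback and a log-determinant objective, the exponential of the optimality gap is the exact worst-case price of the constraints that were not sampled. The same upper bound holds for output feedback under Assumption 3, and in both cases the price disappears in the long run. The optimal weight for output feedback and the effect of computation delay remain open.

## A Technical preliminaries and proof of Theorem 1

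### A.1 Preliminaries

**Lemma 1** *For $\xi\ne0$, the function $\Pi\mapsto\ln(\xi^T\Pi^{-1}\xi)+\ln\det\Pi$ is concave on the positive definite matrices.* ⋆

**Proof.** Rotate the coordinates so that $\xi$ lies along the first axis. By Cramer's rule, $(\xi^T\Pi^{-1}\xi)\det\Pi=|\xi|^2\det\Pi'$, where $\Pi'$ is $\Pi$ without its first row and column. The function $\ln\det\Pi'$ is concave. ⋆

The next two lemmas serve both controllers, and use the following setting.

- The sets $\Theta_t\subseteq\Theta$, $0\le t\le T$, are nonempty, compact, convex and nonincreasing.
- The symmetric matrix $Z(t,\theta)$ is affine in $\theta$, with coefficients that are Lipschitz in $t$.
- The matrix $\Pi_t(\theta)\doteq\mathrm{diag}(\gamma(\theta),Z(t,\theta))$ is positive definite, uniformly over $t$ and $\theta\in\Theta_t$.
- The function $J+\ln\det\Pi_t$ is $\mu$-strongly convex on $\Theta_t$.

For $p=(a,x)\in(0,\infty)\times\mathbb R^n$, put
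$$W(t,p,\theta)\doteq\frac a{\gamma(\theta)}+x^TZ(t,\theta)^{-1}x,\qquad F\doteq\ln W-J.$$

**Lemma 2** *The function $F(t,p,\cdot)$ has a unique maximizer $\hat\theta(t,p)$ on $\Theta_t$. It is Borel in $t$, and locally Lipschitz in $p$ uniformly in $t$.* ⋆

**Proof.** Write $F=(\ln W+\ln\det\Pi_t)-(J+\ln\det\Pi_t)$ and apply Lemma 1 with $\xi=(\sqrt a,x)$. This shows that $F$ is $\mu$-strongly concave on $\Theta_t$. The maximizer is therefore unique, and
$$F(t,p,\hat\theta(t,p))-F(t,p,\theta)\ge\tfrac\mu2|\theta-\hat\theta(t,p)|^2,\qquad\theta\in\Theta_t. \tag{14}$$

Let $p,p'$ lie in a compact convex subset of $(0,\infty)\times\mathbb R^n$, with maximizers $\hat\theta,\hat\theta'$ at time $t$. The mixed derivative of $F$ in $p$ and $\theta$ is bounded there by a constant $L$, uniformly over $t$ and $\theta\in\Theta_t$. Adding two instances of (14) gives
$$\mu|\hat\theta-\hat\theta'|^2\le L\,|p-p'|\,|\hat\theta-\hat\theta'|,$$
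which is the Lipschitz property.

Now fix $p$ and let $s<t$. The point $\hat\theta(t,p)$ belongs to all earlier sets, so $F(\cdot,p,\hat\theta(t,p))$ is Lipschitz on $[0,t]$, with a constant $L'$ independent of $t$. Then (14) at time $s$ gives
$$\tfrac\mu2|\hat\theta(s,p)-\hat\theta(t,p)|^2\le h(s)-h(t),\qquad h(t)\doteq F(t,p,\hat\theta(t,p))-L't.$$
Thus $h$ is nonincreasing, and $\hat\theta(\cdot,p)$ is continuous wherever $h$ is. It has at most countably many discontinuities and is therefore Borel. ⋆

**Lemma 3** *Let $p:[0,T]\to(0,\infty)\times\mathbb R^n$ be absolutely continuous, let $\hat\theta_t\doteq\hat\theta(t,p(t))$, and put*
$$V(t)\doteq\max_{\theta\in\Theta_t}e^{-J(\theta)}W(t,p(t),\theta).$$
*Suppose that, for an integrable $q\ge0$ and almost every $t$,*
$$\frac d{ds}W(s,p(s),\hat\theta_t)\Big|_{s=t}\le q(t).$$
*Then $V(\tau)\le V(0)+\int_0^\tau e^{-j(t)}q(t)\,dt$ for all $\tau\le T$.* ⋆

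**Proof.** For $s<t$ we have $\hat\theta_t\in\Theta_s$, so that
$$V(t)-V(s)\le e^{-J(\hat\theta_t)}\big[W(t,p(t),\hat\theta_t)-W(s,p(s),\hat\theta_t)\big]. \tag{15}$$
The right side is at most $L\int_s^t(1+|\dot p|)$ for a constant $L$. Hence $V$ is the sum of an absolutely continuous function and a nonincreasing one. It is differentiable almost everywhere, and $V(\tau)-V(0)\le\int_0^\tau\dot V$.

Divide (15) by $t-s$ and let $s\uparrow t$. This gives $\dot V(t)\le e^{-J(\hat\theta_t)}q(t)\le e^{-j(t)}q(t)$ almost everywhere. ⋆

### A.2 Proof of Theorem 1

Every feasible point of RCP lies in $\Theta_T$, which proves the first assertion. Assume $\Theta_T\neq\emptyset$ and fix $\theta\in\Theta_T$. We shall show that, for all $\tau\le T$,
$$e^{2\nu\tau}x(\tau)^TP(\theta,\delta(\tau))^{-1}x(\tau)+\int_0^\tau e^{2\nu t}\varphi(t)\,dt\le e^{J(\theta)}V_0, \tag{16}$$
where $\varphi\doteq|z|^2/\gamma(\theta)-e^{J(\theta)-j}|w|^2$.

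Inequality (7) is immediate from (16). To obtain (6), call the integral in (16) $\Phi(\tau)$ and integrate by parts:
$$\int_0^T\varphi\,dt=e^{-2\nu T}\Phi(T)+2\nu\int_0^Te^{-2\nu\tau}\Phi(\tau)\,d\tau\le e^{J(\theta)}V_0.$$

It suffices to prove (16) for $\nu=0$. Indeed, multiply $x,u,w,z$ by $e^{\nu t}$ and $a$ by $e^{2\nu t}$. The maximizer in (4) is unchanged, and the new signals obey the same equations with $A_\nu$ in place of $A$ and zero decay rate.

The setting of Section A.1 holds with $Z(t,\cdot)=P(\cdot,\delta(t))$. By Lemma 2, the closed-loop equations for $(a,x)$ satisfy the Carathéodory conditions for existence and uniqueness on $a>0$. The feedback gain is bounded and $a\ge a_0$, so the solution extends to $[0,T]$.

At time $t$, evaluate $P,\dot P,Y,\gamma$ at the frozen value $\hat\theta(t)$, and put $\xi=P^{-1}x$. Then $u=Y\xi$ and $z=(C_1P+D_{12}Y)\xi$. The point $\hat\theta(t)$ satisfies (2) at $\delta(t)$, so a Schur complement gives
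$$\begin{aligned}
\frac d{dt}\,x^TP^{-1}x&=\xi^T\big(AP+PA^T+B_2Y+Y^TB_2^T-\dot P\big)\xi+2\xi^TB_1w\\
&\le-|B_1^T\xi|^2-\frac{|z|^2}\gamma+2\xi^TB_1w\le|w|^2-\frac{|z|^2}\gamma.
\end{aligned}$$
Since $\dot a=|z|^2$, Lemma 3 applies with $q=|w|^2$. As $\theta\in\Theta_\tau$,
$$W(\tau,p(\tau),\theta)\le e^{J(\theta)}V(\tau)\le e^{J(\theta)}V_0+\int_0^\tau e^{J(\theta)-j(t)}|w|^2dt.$$
Together with $a(\tau)\ge\int_0^\tau|z|^2dt$, this is (16). ⋆

### A.3 Proof of Corollary 1

If $x(0)=0$, then $V_0\le e^{-J_{\mathrm{RCP}_N}}a_0/\alpha$. Taking $\theta=\theta^*$ in (6) gives (8).

Next, any limit point as $t\to\infty$ of the minimizers of $J$ over $\Theta_t$ lies in $\Theta_\infty$. Hence $j(t)\uparrow J(\theta_\infty)$. In (6) with $\theta=\theta_\infty$, the weight of $|w(t)|^2$ is therefore bounded and tends to one. Division by $\int_0^T|w|^2dt\to\infty$ gives (9). ⋆

## B Proof of Theorem 2

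The problems are indexed by $s\in\{-1,1\}^m$. The trajectory reveals these signs one at a time, each just after the controller would have needed it.

*The certificates.* Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^n$. Put $\Sigma=\mathrm{diag}(s)$ and $P_s\doteq\mathrm{diag}(1,\Sigma R\Sigma)$. Let $\Gamma$ be lower triangular with positive diagonal and $\Gamma R\Gamma^T=I$, so that $\prod_k\Gamma_{kk}^2=e^G$. Define
$$v_k\doteq\Gamma_{kk}e_k+s_k\sum_{1\le i<k}\Gamma_{ki}s_ie_i,\qquad k=1,\dots,m.$$
Then $v_k^TP_sv_k=(\Gamma R\Gamma^T)_{kk}=1$. Each of the pairs $(e_0,e_k)$ and $(v_k,e_0)$ is thus orthonormal for the inner product defined by $P_s$.

*Transfer plants.* For such a pair $(v,v')$, put
$$U=[v\ \ v']^T,\qquad U^+=U^T(UU^T)^{-1},\qquad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
The associated plant has $A=U^+\Omega U$, $B_2=I-U^+U$ and all other matrices zero. For every input, $\frac d{dt}Ux=\Omega Ux$. After a time $\pi/2$, the value of $v'^Tx$ therefore equals the initial value of $v^Tx$.

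Let $Y=(P_sU^T-U^+)\Omega UP_s$. Since $UP_sU^T=I$, we have $UY=0$ and hence $B_2Y=Y$. Consequently $AP_s+B_2Y=P_sU^T\Omega UP_s$ is skew-symmetric, and $(P_s,Y)$ satisfies (2).

*The problems.* Let $\Delta=\{0,\dots,2m+2\}$. Matrices not mentioned below are zero.

- Plant $0$ is zero.
- Plant $1$ has $A=-\frac12e_0e_0^T$ and $B_1=e_0$.
- For $k=1,\dots,m$, plants $2k$ and $2k+1$ are the transfer plants of $(e_0,e_k)$ and $(v_k,e_0)$.
- Plant $2m+2$ has $A=-\frac12e_0e_0^T$ and $C_1=e_0^T$.

Since $P_se_0=e_0$, plants $1$ and $2m+2$ satisfy (2) with $P_s$ and $Y=0$.

Let $\theta=(P,Y_0,\dots,Y_{2m+2})$, with $Y(\theta,\delta)=Y_\delta$. Define $\Theta$ by
$$P=\mathrm{diag}(1,P'),\qquad\lambda_{\min}(R)I\preceq P'\preceq\lambda_{\max}(R)I,\qquad\|Y_i\|\le L,$$
where $L$ is large enough for $\Theta$ to contain all the feasible points $\theta_s$ just constructed. The set $\Theta$ also contains $\theta^0=(I,0,\dots,0)$. Take
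$$J(\theta)=\mathrm{Tr}\,P-n-\ln\det P+\tfrac\mu2|\theta-\theta^0|^2.$$
Then $J\ge0=J(\theta^0)$. For small $\mu$, $J(\theta_s)\le G+\eta$ for all $s$.

Choose Prob with $\mathrm{Prob}\{0\}^N\ge1-\beta$, and work on the event that all scenarios equal $0$. On this event $J_{\mathrm{RCP}_N}=0$, which proves part 1. Moreover, the scenarios carry no information on $s$.

*The trajectory.* Apply plant $1$ for a time $\tau$ with $1-e^{-\tau}\ge e^{-\eta}$. Then apply plants $2,\dots,2m+1$ in order, for a time $\pi/2$ each, and plant $2m+2$ thereafter. Let $w$ have energy $E$, be a positive multiple of $e^{t/2}$ on $[0,\tau]$, and vanish afterwards.

Denote by $y_k$ the value of $e_0^Tx$ when plant $2k+1$ is left, $k=0,\dots,m$. Direct integration gives $y_0^2=(1-e^{-\tau})E$.

For $k\ge1$, let $\bar x$ be the state when plant $2k$ is left. The matrices seen before that instant depend only on $s_1,\dots,s_{k-1}$, and hence so does $\bar x$. The two transfers give $\bar x_k=y_{k-1}$ and
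$$y_k=v_k^T\bar x=\Gamma_{kk}y_{k-1}+s_k\sum_{1\le i<k}\Gamma_{ki}s_i\bar x_i.$$
Choose $s_1,s_2,\dots$ successively so that the last term is nonnegative. Then $y_m^2\ge e^Gy_0^2\ge e^{G-\eta}E$.

Under the final plant, $z$ starts at $y_m$ and decays at rate $1/2$, whatever the input. Its energy is $y_m^2$, which proves part 2. ⋆

## C Proof of Theorem 3

Assume $\Theta_T\neq\emptyset$. As in Section A.2, it suffices to prove well-posedness and (16) for $\nu=0$. In the rescaling, $\hat x$, $y$ and $r$ are also multiplied by $e^{\nu t}$, while $S$ is unchanged. Then $\chi=\min\{1,a/a_0\}$.

*Step 1: well-posedness.* Put $K=H-C_2^TC_2$. As long as $S$ exists,
$$\dot S\succeq(A+\tfrac12SK)S+S(A+\tfrac12SK)^T,$$
so $S\succ0$ by variation of constants.

Let $(P,Q)\in\Theta_t$ and $D=Q^{-1}-S$. Multiplying (11) on both sides by $Q^{-1}$ shows that, up to time $t$,
$$\dot D\succeq\bar AD+D\bar A^T,\qquad\bar A\doteq A+\tfrac12(Q^{-1}+S)K.$$
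Since $D(0)\succeq0$, we get $D\succeq0$. Thus $S$ exists and is Lipschitz on $[0,T]$, and
$$Z(t,\theta)\doteq P-S(t)\succeq(1-\rho)P,\qquad\theta\in\Theta_t.$$

The second derivative of $\ln\det Z-(1-\rho)^{-2}\ln\det P$ along a symmetric direction $X$ of $P$ is
$$(1-\rho)^{-2}\,\mathrm{Tr}\,(P^{-1}XP^{-1}X)-\mathrm{Tr}\,(Z^{-1}XZ^{-1}X).$$
It is nonnegative because $0\prec Z^{-1}\preceq(1-\rho)^{-1}P^{-1}$. The setting of Section A.1 therefore holds, with $p=(a,\hat x)$.

By Lemma 2, the equations for $(x,\hat x,a)$ are locally Lipschitz on $a>0$, with a Lipschitz constant that is integrable in time. The gains are bounded, and $\dot a\ge-\gamma|r|^2a/a_0$ keeps $a$ away from zero. Hence there is a unique solution on $[0,T]$.

*Step 2: the estimation error.* Put $\tilde x=x-\hat x$, $\zeta=S^{-1}\tilde x$ and $|\hat z|^2\doteq|C_1\hat x|^2+|u|^2$. From $\dot{\tilde x}=A\tilde x+B_1w-SH\hat x-SC_2^Tr$ we find
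$$\frac d{dt}\tilde x^TS^{-1}\tilde x=\big(2\zeta^TB_1w-|B_1^T\zeta|^2\big)+\big(|C_2\tilde x|^2-2r^TC_2\tilde x\big)-\big(\tilde x^TH\tilde x+2\tilde x^TH\hat x\big).$$
The first bracket is at most $|w|^2-|D_{21}w|^2$, because $B_1w=B_1(I-D_{21}^TD_{21})w$. The second equals $|D_{21}w|^2-|r|^2$, because $r=C_2\tilde x+D_{21}w$. The third equals $(|z|^2-|\hat z|^2)/\gamma$. Define
$$b(\tau)\doteq\int_0^\tau\Big(\frac{|\hat z|^2}\gamma-|r|^2\Big)dt,\qquad E(\tau)\doteq\frac{|x(0)|^2}{s_0}+\int_0^\tau|w|^2dt.$$
Integration yields
$$(\tilde x^TS^{-1}\tilde x)(\tau)+\frac1\gamma\int_0^\tau|z|^2dt\le E(\tau)+b(\tau). \tag{17}$$
In particular, $-b\le E$.

*Step 3: the estimate.* Freeze the design parameter at $\hat\theta(t)$. By (10), the equation for $S$ and the identity $P=Z+S$,
$$\dot Z=-\dot S\succeq(A+SH)Z+Z(A+SH)^T+ZHZ-\gamma B_2B_2^T+SC_2^TC_2S.$$
With $\xi=Z^{-1}\hat x$ and $u=-\gamma B_2^T\xi$, this gives
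$$\frac d{dt}\hat x^TZ^{-1}\hat x\le-\frac{|\hat z|^2}\gamma+2r^TC_2S\xi-|C_2S\xi|^2\le|r|^2-\frac{|\hat z|^2}\gamma.$$
Lemma 3 thus applies with $q\doteq(1-\chi)|r|^2\ge0$. The equation for $a$ reads
$$\frac{a(\tau)-a_0}\gamma=b(\tau)+\int_0^\tau q\,dt. \tag{18}$$

Fix $\theta\in\Theta_T$ and put $\omega(t)\doteq e^{J(\theta)-j(t)}$. On $[0,T]$, this function is nonincreasing and at least one. In Lemma 3 we have $V(0)=e^{-j(0)}a_0/\gamma$. That lemma and (18) give
$$b(\tau)+\hat x(\tau)^TZ(\tau,\theta)^{-1}\hat x(\tau)\le(\omega(0)-1)\frac{a_0}\gamma+\int_0^\tau(\omega-1)\,q\,dt. \tag{19}$$

*Step 4: comparison of $q$ with the disturbance.* We claim that $\int_0^\tau q\,dt\le E(\tau)$ for every $\tau$. Let $\tau'$ be the last time in $[0,\tau]$ at which $a\le a_0$. On $(\tau',\tau]$ we have $\chi=1$ and $q=0$. By (18) and Step 2,
$$\int_0^\tau q\,dt=\int_0^{\tau'}q\,dt\le-b(\tau')\le E(\tau')\le E(\tau).$$

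The function $\omega-1$ is nonnegative, and its superlevel sets in $[0,\tau]$ are intervals starting at zero. Applying the claim on each of them and integrating over the levels gives
$$\int_0^\tau(\omega-1)\,q\,dt\le(\omega(0)-1)\frac{|x(0)|^2}{s_0}+\int_0^\tau(\omega-1)|w|^2dt.$$
Substitute this in (19) and add (17). At time $\tau$ we obtain
$$\tilde x^TS^{-1}\tilde x+\hat x^TZ^{-1}\hat x+\frac1\gamma\int_0^\tau|z|^2dt\le e^{J(\theta)}V_0+\int_0^\tau\omega\,|w|^2dt.$$
Since $x=\tilde x+\hat x$ and $P=S+Z$, the Cauchy–Schwarz inequality gives $x^TP^{-1}x\le\tilde x^TS^{-1}\tilde x+\hat x^TZ^{-1}\hat x$. This proves (16). The last two assertions of the theorem follow as in Section A.3. ⋆
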